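# Confidence Intervals for Heavy-Tailed Data: How Much Confidence Can an Effective Sample Size Support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammouda, Minsker and Ndaoud measure the difficulty of inference for a heavy-tailed mean by an effective sample size $n\alpha$. Its definition contains a confidence parameter $\eta$, which they set equal to the error probability $\delta$ of the interval. We separate the two parameters and determine the minimax length up to absolute constants, for all $\eta\le\delta$, whenever this length is small compared with the standard deviation. The length is sub-Gaussian for $\eta\le\delta^{1+\varepsilon}$. As $\eta$ approaches $\delta$, it passes through an infinite staircase of polynomial regimes, with factors $\delta^{-1/(2k)}$ for $k=\dots,3,2,1$. At $\eta=\delta$ it exceeds Chebyshev's length, so the upper bound previously stated for this case needs a correction. For small $\alpha$ and $\eta=\delta^\kappa$ we also find the exact minimax constant.

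## 1 Introduction

A finite variance $\sigma^2$ is enough to estimate a mean $\mu$ within a multiple of $\sigma\sqrt{\log(1/\delta)/n}$, with probability $1-\delta$ (Nemirovsky and Yudin, 1983; Devroye et al., 2016). It is not enough to compute an error bound from the data (Bahadur and Savage, 1956). Confidence intervals therefore need a further assumption. Common choices are a known bound on a moment or on the kurtosis (Catoni, 2012; Derumigny et al., 2025; Ramdas and Martinez-Taboada, 2026) and approximate symmetry of sample averages (Devroye et al., 2016).

Hammouda, Minsker and Ndaoud (2026), abbreviated HMN below, proposed classes $\mathcal P_\alpha(n,\eta)$ in which a fraction $\alpha$ of the variance survives a truncation determined by $n/\log(1/\eta)$. Their main theorem states that for $\eta=\delta$ the optimal length has order $\sigma\sqrt{\log(1/\delta)/(n\alpha)}$. Rubtsov (2026, Theorem 3) proves coverage with explicit constants under a related condition on capped second moments.

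Membership in $\mathcal P_\alpha(n,\eta)$ is a property of the population, whereas $\delta$ is chosen by the statistician. This leads to our question: *which error probabilities does a given assumption $P\in\mathcal P_\alpha(n,\eta)$ support, and what is the shortest interval at each of them?*

One might expect sub-Gaussian intervals down to some smallest $\delta$ and none below it. We show that there is a whole family of intermediate regimes, governed by a binomial quantile. The case $\eta=\delta$ lies at the far end of this family.

### 1.1 Notation

The observations $X_1,\dots,X_n$ are i.i.d. copies of $X\sim P$, and $Y=X-\mu$. The class $\mathcal P^{(2)}$ consists of the laws with $0<\sigma<\infty$. Throughout,
$$L=\log(1/\delta),\qquad \lambda=\log(1/\eta),\qquad p=\lambda/n .$$
We write $\Delta_x$ for the point mass at $x$, and $D(y\|u)=y\log(y/u)-y+u$ for the Poisson divergence. The letters $c,C,C_0$ denote positive absolute constants, and $\simeq$ denotes equality up to constant factors. Intervals may be randomized unless stated otherwise.

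## 2 How much confidence can be supported?

**Definition** (HMN). Let $\xi=Y/\sigma$ and $g(\gamma)=\mathbb E[\xi^2;\ \xi^2\le n\gamma/\lambda]$. Set $\alpha_{n,\eta}=\sup\{\gamma\ge0:g(\gamma)\ge\gamma\}$ and $\mathcal P_\alpha(n,\eta)=\{P\in\mathcal P^{(2)}:\alpha_{n,\eta}\ge\alpha\}$.

Since $g$ is nondecreasing and bounded, the supremum is a fixed point of $g$. Hence, for $\alpha>0$, a law belongs to $\mathcal P_\alpha(n,\eta)$ if and only if some $h>0$ satisfies
$$\mathbb E[Y^2;\ |Y|\le h]\ \ge\ ph^2\ \ge\ \alpha\sigma^2. \tag{1}$$
Moreover, $h$ can be chosen so that the first inequality is an equality.

We use the two requirements in Theorem 2.1(i) of HMN. Let $\ell^*=\ell^*(n,\alpha,\delta,\eta)$ be the infimum of the numbers $\ell$ for which some interval $\widehat C$ satisfies
$$\mathbb P(\mu\in\widehat C)\ge1-\delta\quad\text{for all }P\in\mathcal P_\alpha(n,\eta), \tag{2}$$
$$\mathbb P(|\widehat C|\le\ell\sigma)\ge1-\delta\quad\text{for all }P\in\mathcal P^{(2)}. \tag{3}$$

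**Main contribution.** Assume that
$$0<\eta\le\delta\le1/10,\qquad 0<\alpha\le1/2,\qquad n\ge16\lambda,\qquad n\alpha\ge4L. \tag{4}$$
Let $b_k$ and $F_k$ be the mass function and the distribution function of $\mathrm{Bin}(n,p)$ at $k$. Put
$$\pi_k=\min\Big\{1,\frac{(F_k-\delta)_+}{b_k}\Big\},\qquad t_k=\log_+\frac{F_k}{\delta}\in[0,L],$$
$$\Lambda_k=\frac{\lambda}{k}\Big(\frac{\pi_k}{\delta}\Big)^{1/k}\Big(L+\frac{t_k}{\alpha}\Big),\qquad 
\Lambda=\frac L\alpha+\max_{1\le k\le\lambda/2}\Lambda_k .$$
The quantile $k_0=\min\{k:F_k>\delta\}$ is at least one, because $F_0\le\eta$. We have $\pi_k=0$ for $k<k_0$, $\pi_k=1$ for $k>k_0$, and
$$\sum_k b_k(1-\pi_k)=\delta. \tag{5}$$

> **Theorem 2.1.** Assume (4).
>
> **(i)** If $n\ge C\Lambda$, then $\ell^*\le C\sqrt{\Lambda/n}$.
>
> **(ii)** We have $\ell^*\ge c\sqrt{\Lambda/n}$. This remains true if (3) is required only on $\mathcal P_{1/2}(n,\eta)$.

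The next statement evaluates $\Lambda$.

**Corollary 2.1.** Assume (4). In (b) and (c), let $\delta\to0$ and $n\ge\lambda^2$.

(a) If $\eta\le\delta^{1+\varepsilon}$, then $\Lambda\simeq L/\alpha$, with constants depending only on $\varepsilon>0$.

(b) If $\eta=\delta^{1+\varepsilon}$, where $\varepsilon\to0$ and $\varepsilon L/\log L\to\infty$, then
$$\Lambda=\frac L\alpha\exp\Big\{(1+o(1))\frac{\log(1/\varepsilon)}{\varepsilon}\Big\}.$$

(c) Let $\eta=\delta L^{-a}$, where $a$ is zero or a fixed positive non-integer, and let $k=\lfloor a\rfloor+1$. Then, with constants depending only on $a$,
$$\Lambda\simeq\delta^{-1/k}\,L\Big(L+\frac{\log L}{\alpha}\Big).$$

In the regime that HMN call hard, $\alpha\to0$, we can also identify the constant. For $y>0$, let $m(y)\in(0,y)$ solve $D(y\|m(y))=1$, and set $m(0)=0$. This function is continuous and increasing. For $\kappa>1$, define
$$K(\kappa)^2=\max_{0<y\le\kappa}\frac{\kappa\,\big(1-D(y\|\kappa)\big)}{m(y)} .$$

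> **Theorem 2.2.** Fix $\kappa>1$ and let $\eta=\delta^\kappa$. If $\delta\to0$, $\alpha\to0$ and $n\alpha/L\to\infty$, then
> $$\ell^*=\big(2K(\kappa)+o(1)\big)\sqrt{\frac{L}{n\alpha}} .$$
> Moreover, $K(\kappa)\to1$ as $\kappa\to\infty$, and $\log K(1+\varepsilon)\sim\log(1/\varepsilon)/(2\varepsilon)$ as $\varepsilon\downarrow0$.

**Remark 2.1.**

(a) The condition $n\ge C\Lambda$ asks that the optimal length be at most a small multiple of $\sigma$. In the setting of Corollary 2.1(a), it reduces to HMN's condition $n\alpha\gtrsim L$.

(b) Corollary 2.1(c) with $a=0$ shows that Theorem 2.1(i) of HMN cannot hold as stated; Proposition 3.1 gives a direct counterexample. Their variance estimator needs at most $c\lambda$ blocks for Bernstein's inequality to be useful within a block, and at least $CL$ blocks for the median step. These requirements are compatible when $\eta\le\delta^{C}$ with $C$ large. Our results recover their rate for every exponent greater than one.

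(c) The exponent matters greatly. Evaluating the formula gives $K(10)\approx1.33$, $K(2)\approx3.86$ and $K(1.1)\approx2\cdot10^{10}$.

**Interpretation of the staircase.** Consider a law whose variance comes from a rare value, seen $\lambda$ times on average. A valid interval must sometimes cover its mean when that value appears only $k_0$ times. The same sample arises, with probability about $\delta$, when the expected count is of order $k_0\delta^{1/k_0}$. Under this second law the variance is much smaller, so the interval is long relative to $\sigma$. Near $\eta=\delta$, each additional factor $L$ in $\delta/\eta$ raises the integer $k_0$ by one, which produces the steps.

*Table 1: Optimal lengths, under the conditions of the results cited.*

| Relation of $\eta$ to $\delta$ | Order of $\ell^*$ | Reference |
|---|---|---|
| $\eta\le\delta^C$, $C$ large | $\sqrt{L/(n\alpha)}$ | method of HMN |
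| $\eta\le\delta^{1+\varepsilon}$, $\varepsilon$ fixed | $\sqrt{L/(n\alpha)}$ | Corollary 2.1(a) |
| $\eta=\delta^{1+\varepsilon}$, $\varepsilon\to0$ | $\varepsilon^{-(1+o(1))/(2\varepsilon)}\sqrt{L/(n\alpha)}$ | Corollary 2.1(b) |
| $\eta=\delta L^{-a}$, $k-1<a<k$ | $\delta^{-1/(2k)}\sqrt{L(L+\alpha^{-1}\log L)/n}$ | Corollary 2.1(c) |
| $\eta=\delta$ | $\delta^{-1/2}\sqrt{L(L+\alpha^{-1}\log L)/n}$ | Corollary 2.1(c) |
| $\eta\ge\delta/(1-\delta)$ | $\infty$ | Proposition 3.1 |

**Roadmap of the proofs.** A constant-factor loss in the coverage error can move $k_0$ by one and change the length by a power of $\delta$. The argument must therefore avoid such losses.

1. **Make the counts exactly binomial.** We divide each squared residual by an independent uniform variable and count exceedances.
2. **Bound the variance from below.** The order statistics of these ratios give a lower confidence bound valid on all of $\mathcal P^{(2)}$. It controls the length.
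3. **Balance bias against probability.** Mass beyond the truncation level biases the median of means. It also makes small counts less likely, and the two effects can be matched.
4. **Reduce to a binomial test.** The lower bounds follow by comparing mixtures that differ in the weights of rare atoms.

## 3 A binomial testing perspective

The limit on confidence is already visible in samples whose observations all coincide.

**Proposition 3.1.** Let $\delta,\eta\in(0,1)$, $\alpha\in(0,1]$ and $n\ge\lambda$. If $(1+\lambda/n)^{-n}>\delta/(1-\delta)$, then $\ell^*=\infty$. If $\eta\ge\delta$, then no nonrandomized interval satisfies (2) and (3) with a finite $\ell$.

For the general lower bound we use samples with $k$ exceptional observations. By (5), $1-\pi_k$ is the rejection probability of the most powerful level-$\delta$ test of $\mathrm{Bin}(n,p)$ against smaller success probabilities. A short valid interval would give a test that is too powerful.

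**Proposition 3.2.** Assume (4). Suppose that $\widehat C$ satisfies (2), and satisfies (3) on $\mathcal P_{1/2}(n,\eta)$. Then $n\ell^2\ge L/(16\alpha)$. In addition, $n\ell^2\ge\Lambda_k/704$ for every $1\le k\le\lambda/2$ with $(\pi_k/\delta)^{1/k}\ge22$.

The proof combines a distant atom, as in Bahadur and Savage (1956) and HMN, with a comparison of rare-event counts. Devroye et al. (2016) used a comparison of the latter kind to rule out estimators that do not depend on $\delta$.

## 4 On the construction of optimal intervals

### 4.1 A lower confidence bound for the variance

Let $U_0,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of the data.

**Definition.** Let $T_k(\theta)$ be the $k$-th largest of the ratios $(X_i-\theta)^2/U_i$, $1\le i\le n$. Given $w_k\in[0,1]$ and $m_k>0$, set
$$\widehat v(\theta)=\max\Big\{\frac{m_kT_k(\theta)}{n}:\ 1\le k\le n,\ U_0\le w_k\Big\},$$
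where an empty maximum is zero.

These ratios are the priorities of Duffield, Lund and Thorup (2007). Thresholding them is the randomized reduction to binary data used in exact testing (Schlag, 2008) and in the randomized Markov inequality (Ramdas and Manole, 2023). The property we need is that, for i.i.d. variables $Z_i$ independent of the $U_i$,
$$\#\{i:Z_i^2/U_i\ge h^2\}\ \sim\ \mathrm{Bin}\big(n,\ \mathbb E\min\{Z_1^2/h^2,1\}\big). \tag{6}$$
In particular, $\widehat v(\mu)<\sigma^2$ outside an event of probability at most
$$S=\sum_{k=1}^n w_k\,\mathbb P\big(\mathrm{Bin}(n,\min\{m_k/n,1\})\ge k\big).$$

### 4.2 An interval of optimal length

Let $\widehat\mu$ be the median of the means of $B=\lceil32L\rceil$ disjoint blocks of size $\lfloor n/B\rfloor$. For $0<r<1$, define
$$\widehat I(r)=\text{convex hull of }\ \{\theta:(\theta-\widehat\mu)^2\le r^2\,\widehat v(\theta)\}.$$
The function $\widehat v$ is piecewise quadratic, so the endpoints can be computed explicitly.

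**Proposition 4.1.** Let $n\ge B$ and $\omega=23\sqrt{L/n}$. For every $P\in\mathcal P^{(2)}$, with probability at least $1-S-\delta^4$,
$$|\widehat I(r)|\le2r\sigma\,\frac{1+\omega}{1-r}.$$

For Theorem 2.1 we choose
$$w_k=\pi_k,\qquad m_k=\frac k9\Big(\frac{\delta}{\pi_k}\Big)^{1/k}\ \ (k\ge k_0),\qquad r^2=\frac{C_0\Lambda}{n}. \tag{7}$$
We report $\widehat I(r)$, except that with probability $\delta^2$, decided by an independent coin, we report $\mathbb R$. This pays for the failure probability of $\widehat\mu$. When $\eta=\delta$, the proof of Proposition 3.1 shows that every valid interval must occasionally be unbounded.

### Final remarks and future directions

At error probability $\delta$, the effective sample size of $\mathcal P_\alpha(n,\eta)$ is $nL/\Lambda$. It has order $n\alpha$ when $\log(1/\delta)$ stays below a fixed fraction of $\log(1/\eta)$, and it collapses as the two approach each other. We have not determined the order of $\ell^*$ when $n<C\Lambda$ or when $\alpha$ is close to one. The exact constant for fixed $\alpha$ also remains open.

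## References

- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.
- Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
- Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54.
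- Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.
- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
- Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
- Rubtsov, B. (2026). Finite-sample bounds for mean estimation with an estimated scale. arXiv:2612.09049.
- Schlag, K. H. (2008). A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra.

## A Proofs of the main results

### A.1 Proof of Proposition 3.1

Let $X=M>0$ with probability $x=\lambda/(n+\lambda)$, and $X=0$ otherwise. Then $\xi^2\in\{n/\lambda,\lambda/n\}$, so $\alpha_{n,\eta}=1$. The sample is identically zero with probability $(1+\lambda/n)^{-n}$.

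By (2), on the zero sample $\widehat C$ contains $Mx$ with probability at least $\beta=1-\delta(1+\lambda/n)^n$. Letting $M\to\infty$, we see that on this sample it is unbounded with probability at least $\beta$.

Under the first hypothesis, $\beta>\delta$. Then (3) fails for a Bernoulli law with a sufficiently small success probability. If $\eta\ge\delta$, then $\beta>0$. A nonrandomized interval is then unbounded on the zero sample, and (3) fails in the same way. ∎

### A.2 Proofs of Proposition 3.2 and Theorem 2.1(ii)

Since $\alpha\le1/2$, both (2) and (3) hold for $P\in\mathcal P_{1/2}(n,\eta)$. For such a law and any fixed $\theta$, a union bound gives
$$\mathbb P_P(\theta\in\widehat C)>2\delta\quad\Longrightarrow\quad\ell\ge|\theta-\mu_P|/\sigma_P. \tag{8}$$
Next, suppose that $Q=(1-q)P'+q\Delta_J$ belongs to $\mathcal P_\alpha(n,\eta)$, with $q\le1/2$. Since $Q^{\otimes n}\ge(1-q)^n(P')^{\otimes n}$,
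$$\mathbb P_{P'}(\mu_Q\notin\widehat C)\le\delta e^{2nq}. \tag{9}$$

**1. The term $L/\alpha$.** Let $P$ be uniform on $\{-1,1\}$. It belongs to $\mathcal P_1(n,\eta)$, by (1) with $ph^2=1$. Let $Q=(1-q)P+q\Delta_J$, where $q=L/(4n)$, $J>0$ and $qJ^2=1/(4\alpha)$. Then
$$\mu_Q=\sqrt{L/(16n\alpha)}\le1/8,\qquad \alpha\sigma_Q^2\le\alpha+1/4\le3/4 .$$
Take $ph^2=3/4$. Since $h^2\ge12$, the truncated second moment is at least $1-q\ge3/4$, so $Q$ satisfies (1). By (9), $\mathbb P_P(\mu_Q\in\widehat C)\ge1-\sqrt\delta>2\delta$. Now (8) gives the first claim.

**2. Laws for the term $\Lambda_k$.** Let $k$ be as in the proposition. Put
$$u=11k(\delta/\pi_k)^{1/k}\le k/2,\qquad x=u/n\le p/4\le1/64 .$$
Let $R$ be uniform on $\{-\sqrt x,\sqrt x\}$, and write $P_y=(1-y)R+y\Delta_1$.

The law $P_x$ has mean $x$ and variance $2x(1-x)$. Taking $ph^2=x(1-x)$ gives $h\ge\sqrt x+x$, so the truncated second moment is at least $x(1-x)$. Thus $P_x\in\mathcal P_{1/2}(n,\eta)$.

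Define
$$Q=(1-q)P_p+q\Delta_J,\qquad q=\frac{t_k}{4n}\in(0,p/4],\qquad J=\sqrt{\frac{p}{8\alpha q}}\ge1 .$$
By (4), $\mu_Q=(1-q)p+qJ$ lies in $[p,1/8]$. Take $h=1-\mu_Q$. All atoms of $P_p$ lie within $h$ of $\mu_Q$. Since $\mu_Q^2\ge4qp$, the truncated second moment is at least
$$(1-q)\big[ph^2+(1-p)\mu_Q^2\big]\ge ph^2 .$$
Also $\alpha\sigma_Q^2\le\alpha(x+p)+p/8\le3p/4\le ph^2$. Hence $Q\in\mathcal P_\alpha(n,\eta)$.

**3. The binomial comparison.** Given the number of ones, the law of a sample from $P_y$ does not depend on $y$. Let $\varphi_j$ be the conditional probability that $\mu_Q\in\widehat C$, given that this number is $j$. By (9),
$$\sum_jb_j(1-\varphi_j)\le\delta e^{t_k/2}=\sqrt{\delta F_k}\le\frac{\delta+F_k}{2}.$$
It follows that $\sum_{j\le k}b_j\varphi_j\ge(F_k-\delta)/2\ge\pi_kb_k/2$.

Let $b_j'$ be the mass function of $\mathrm{Bin}(n,x)$. The ratio $b_j'/b_j$ decreases in $j$, so
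$$\mathbb P_{P_x}(\mu_Q\in\widehat C)\ge\frac{\pi_kb_k'}{2}\ge\frac{\pi_k}{2}\Big(\frac uk\Big)^ke^{-2u}\ge\frac\delta2\Big(\frac{11}{e}\Big)^k>2\delta .$$
Finally, $\mu_Q-x\ge p/2+qJ$, and (8) yields
$$n\ell^2\ge\frac{n}{2x}\Big(\frac{p^2}{4}+\frac{p\,t_k}{32n\alpha}\Big)\ge\frac{\lambda}{64u}\Big(L+\frac{t_k}{\alpha}\Big)=\frac{\Lambda_k}{704}.$$
This proves Proposition 3.2.

**4. The remaining indices.** Let $k_0\le k\le\lambda/2$ satisfy $(\pi_k/\delta)^{1/k}<22$.

- If $k>k_0$, then $\pi_k=1$, so $k>L/4$. Lemma B.2 gives $\delta<F_k\le e^{-\lambda/8}$, so $\lambda<8L$. Hence $\Lambda_k\le CL/\alpha$.
- If $k=k_0$ and $k+1\le\lambda/2$, then $\Lambda_k\le44\Lambda_{k+1}$, which has already been bounded.
- If $k=k_0$ and $k+1>\lambda/2$, then $\lambda/k\le4$, and again $\Lambda_k\le CL/\alpha$.

Every term of $\Lambda$ is therefore at most $Cn\ell^2$. ∎

### A.3 Proof of Proposition 4.1

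Put $d=r\sigma(1+\omega)/(1-r)$ and $Z_i=|X_i-\mu|+\omega\sigma+d$. Then $\mathbb EZ_i^2\le d^2/r^2$. Let $T_k^Z$ be the $k$-th largest of the ratios $Z_i^2/U_i$. By (6), outside an event of probability at most $S$,
$$m_kT_k^Z/n<d^2/r^2\quad\text{for all }k\text{ with }U_0\le w_k .$$
By Lemma B.1, $|\widehat\mu-\mu|\le\omega\sigma$ outside an event of probability at most $\delta^4$.

Suppose that both bounds hold and that $|\theta-\widehat\mu|=zd$ with $z\ge1$. Then $|X_i-\theta|\le zZ_i$ for every $i$. Consequently $r^2\widehat v(\theta)<z^2d^2=(\theta-\widehat\mu)^2$. Thus $\widehat I(r)\subseteq[\widehat\mu-d,\widehat\mu+d]$. ∎

### A.4 Proof of Theorem 2.1(i)

**1. Length.** With the choice (7),
$$S\le\sum_{k\ge k_0}\pi_k(em_k/k)^k\le\delta\sum_{k\ge1}(e/9)^k\le\delta/2 .$$
If $n\ge C\Lambda$ with $C$ large in terms of $C_0$, then $n\ge B$, $r\le1/2$ and $\omega\le1$. By Proposition 4.1, the reported length exceeds $8r\sigma$ with probability at most $\delta/2+\delta^4+\delta^2\le\delta$.

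**2. Error of the center.** Let $P\in\mathcal P_\alpha(n,\eta)$. Choose $h$ with equality in the first part of (1), and put $\tau=n\mathbb P(|Y|>h)$. Apply Lemma B.1 with $H=h$ if $\tau\le L$, and with $H=\infty$ otherwise. Since $\sigma^2\le ph^2/\alpha$, with probability at least $1-\delta^4$,
$$(\widehat\mu-\mu)^2\le530\,\frac{\lambda h^2}{n^2}\Big(L+\frac{\min\{\tau,L\}}{\alpha}\Big). \tag{10}$$

**3. Counts that ensure coverage.** Let $N=\#\{i:Y_i^2/U_i\ge h^2\}$. By (6), $N\sim\mathrm{Bin}(n,p+\tau/n)$. If $N=k\ge k_0$ and $U_0\le\pi_k$, then
$$r^2\widehat v(\mu)\ge C_0\Lambda m_kh^2/n^2 .$$
For a sufficiently large absolute $C_0$, this exceeds the right side of (10) in each of the following cases.

- If $k>\lambda/2$, then $m_k\ge\lambda e^{-2}/18$ and $\Lambda\ge L/\alpha$.
- If $k\le\lambda/2$ and $t_k\ge\tau/2$, then $\Lambda m_k\ge\Lambda_km_k\ge\lambda(L+\tau/\alpha)/18$.

Let $j$ be the largest integer in $[0,\lambda/2]$ with $t_j<\tau/2$, and set $j=-1$ if there is none. When (10) holds, the interval can miss $\mu$ only on the event
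$$\mathcal B=\{U_0>\pi_N\}\cup\{N\le j\}.$$

**4. Probability of $\mathcal B$.** If $j<k_0$, then $\mathcal B=\{U_0>\pi_N\}$. The sequence $\pi_k$ is nondecreasing and $N$ stochastically dominates $\mathrm{Bin}(n,p)$. Hence (5) gives $\mathbb P(\mathcal B)\le\delta$.

If $j\ge k_0$, then $\mathcal B=\{N\le j\}$. For $k\le\lambda/2$,
$$\frac{\mathbb P(N=k)}{b_k}=\Big(1+\frac\tau\lambda\Big)^k\Big(1-\frac{\tau}{n-\lambda}\Big)^{n-k}\le e^{-\tau/2}.$$
Therefore $\mathbb P(\mathcal B)\le e^{-\tau/2}F_j=\delta e^{t_j-\tau/2}\le\delta$.

Including the final coin, the probability of missing $\mu$ is at most $(1-\delta^2)(\delta+\delta^4)\le\delta$. ∎

### A.5 Proof of Corollary 2.1

For every $k\ge1$,
$$\Lambda_k\le2(\lambda/k)\,e^{L/k}\,L/\alpha . \tag{11}$$

(a) If $k_0\le k\le\lambda/2$, Lemma B.2 gives $D(k/\lambda\|1)<L/\lambda\le1/(1+\varepsilon)$. Since $D(0\|1)=1$, the ratio $k/\lambda$ is bounded below in terms of $\varepsilon$. Apply (11).

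(b) Put $k_\varepsilon=\varepsilon L/\log(1/\varepsilon)$, which tends to infinity. For fixed $x>0$ and $k=\lceil xk_\varepsilon\rceil$, Lemma B.2 gives
$$\log(F_k/\delta)=-\varepsilon L+k\log(\lambda/k)+O(k)=(x-1+o(1))\,\varepsilon L .$$
Thus $k_0\sim k_\varepsilon$, and (11) gives the upper bound. For $x>1$, we eventually have $\pi_k=1$ and $t_k\ge k$, so $\Lambda_k\ge e^{L/k}L/\alpha$. Let $x\downarrow1$.

(c) For each fixed $j$, Lemma B.2 gives $F_j\simeq\delta L^{j-a}$. Together with $F_0\le\delta$, this shows that eventually $k_0=k$. It also gives $\pi_k\to1$ and $t_k\sim(k-a)\log L$, so $\Lambda_k$ has the stated order. By (11), all other terms are $O(\delta^{-1/(k+1)}L^2/\alpha)$, which is negligible. ∎

### A.6 Proof of Theorem 2.2

**1. Lower bound.** Fix $y\in(0,\kappa]$, $t>0$ and $u\in(m(y),y)$ with $t+D(y\|\kappa)<1$. Fix also $\varepsilon\in(0,1)$. Put
$$Q_\pm=(1-p-q)\Delta_0+p\Delta_1+q\Delta_{\pm J},\qquad q=tL/n,\qquad qJ^2=(1-\varepsilon)p/\alpha .$$
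The means $\mu_\pm=p\pm qJ$ tend to zero, and $\alpha\sigma_\pm^2\le(\alpha+1-\varepsilon)p$. Hence both laws eventually satisfy (1) with $h=1-\mu_\pm$.

Let $P$ be the Bernoulli law with parameter $uL/n$. Let $E$ be the event that the sample consists of $\lfloor yL\rfloor$ ones and otherwise zeros. Since $L/n\to0$, Stirling's formula gives
$$Q_\pm^{\otimes n}(E)=\delta^{\,t+D(y\|\kappa)+o(1)},\qquad P^{\otimes n}(E)=\delta^{\,D(y\|u)+o(1)} .$$
Both limiting exponents are less than one.

The conditional law of the sample given $E$ is the same in all three models. By (2), given $E$, the interval contains both $\mu_+$ and $\mu_-$ with probability tending to one. Under $P$, its length is therefore at least $2qJ$ with probability greater than $\delta$. By (3),
$$\ell^2\ge\frac{4q^2J^2}{uL/n}=4(1-\varepsilon)\,\frac{\kappa t}{u}\cdot\frac{L}{n\alpha}.$$
Let $\varepsilon\downarrow0$, $u\downarrow m(y)$ and $t\uparrow1-D(y\|\kappa)$, and then maximize over $y$.

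**2. Choice of the interval.** Fix $G>K(\kappa)^2$. The continuous function $Gm(y)/\kappa+D(y\|\kappa)$ exceeds one on $[0,\kappa]$; its value at zero is $\kappa$. Hence, for some $\zeta>0$,
$$Gm(y)/\kappa+D(y\|\kappa)\ge1+\zeta\qquad(0\le y\le\kappa). \tag{12}$$
Choose $\varepsilon\in(0,1/4]$ so small that $Gm(\varepsilon)/\kappa\le\zeta/2$ and $4\varepsilon+\varepsilon\log(1/\varepsilon)\le\zeta/4$. Put $k_1=\lceil\varepsilon L\rceil$. We use $\widehat I(r)$ with
$$w_k=\mathbf 1\{k_1\le k\le\lceil\kappa L\rceil\},\qquad m_k=(1-\varepsilon)L\,m(k/L),\qquad r^2=\frac{GL}{(1-\varepsilon)n\alpha}.$$
The minimum of $D(y\|(1-\varepsilon)m(y))$ over $[\varepsilon,\kappa+1]$ exceeds one, so $S=o(\delta)$ by Chernoff's bound. Since $r\to0$ and $\omega\to0$, Proposition 4.1 gives (3) with $\ell=(2+o(1))r$.

It remains to prove (2). Letting $\varepsilon\downarrow0$ and $G\downarrow K(\kappa)^2$ will then finish the upper bound.

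**3. Coverage.** Let $P\in\mathcal P_\alpha(n,\eta)$, and choose $h$ with equality in the first part of (1). Put $\rho^2=h^2L^2/(n^2\alpha)$, so that $\sigma^2L/n\le\kappa\rho^2$. Let $H=Ah$, where the constant $A\ge1$ satisfies $Gm(\varepsilon)A^2\ge529\kappa$.

If $T_{k_1}(\mu)\ge H^2$, then $r^2\widehat v(\mu)\ge529\sigma^2L/n$. By Lemma B.1, outside an event of probability $\delta^4$, a miss therefore requires
$$T_{k_1}(\mu)<H^2 . \tag{13}$$

If $n\,\mathbb E\min\{Y^2/H^2,1\}>4L$, then (6) shows that (13) has probability at most $e^{-LD(\varepsilon\|4)}\le\delta^2$. This case is settled.

Otherwise, $n\mathbb P(|Y|>H)=tL$ with $t\le4$, and $\mathbb E[Y^2;|Y|\le H]\le4LH^2/n$. Lemma B.1 gives, with probability at least $1-\delta^4$,
$$(\widehat\mu-\mu)^2\le\rho^2\big(\sqrt{\kappa t}+46A\sqrt\alpha\big)^2\le\kappa\rho^2(t+\zeta/2). \tag{14}$$
The last inequality holds for small $\alpha$, uniformly in $P$. Define
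$$N=\#\{i:|Y_i|\le h,\ Y_i^2/U_i\ge h^2\},\qquad N'=\#\{i:|Y_i|>H\},\qquad y=\min\{N/L,\kappa\}.$$
The counts $N$ and $N'$ are two cells of a multinomial vector, with means $\kappa L$ and $tL$.

Suppose that the interval misses $\mu$ and that (13) and (14) hold. Then $N'\le\varepsilon L$. We also have $Gm(y)/\kappa\le t+\zeta/2$. For $y<\varepsilon$ this follows from the choice of $\varepsilon$, and for $y\ge\varepsilon$ it follows from $r^2\widehat v(\mu)\ge Gm(y)\rho^2$. By (12), $y\le y_*$, where $y_*>0$ is the largest point of $[0,\kappa]$ with
$$D(y_*\|\kappa)+t\ge1+\zeta/2 .$$

Put $z=y_*/\kappa$. The multinomial generating function satisfies
$$\mathbb E\big[z^N\varepsilon^{N'}\big]\le\exp\{-\kappa L(1-z)-tL(1-\varepsilon)\}.$$
On the event $\{y\le y_*,\ N'\le\varepsilon L\}$ we have $z^N\varepsilon^{N'}\ge z^{y_*L}\varepsilon^{\varepsilon L}$, including when $z=1$. By Markov's inequality, this event has probability at most
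$$\exp\big\{-L\big[D(y_*\|\kappa)+t(1-\varepsilon)-\varepsilon\log(1/\varepsilon)\big]\big\}\le\delta^{1+\zeta/4}.$$
The total probability of a miss is thus $o(\delta)$, uniformly over the class.

**4. Limits of $K$.** As $\kappa\to\infty$, the condition $D(y\|\kappa)<1$ forces $y/\kappa\to1$, and then $m(y)/y\to1$. The choice $y=\kappa$ shows that $K\ge1$, so $K\to1$.

The definition of $m$ gives $ye^{-1-1/y}\le m(y)\le ye^{-1/y}$. For $\kappa=1+\varepsilon$, the function $1-D(y\|\kappa)$ increases on $(0,\kappa]$. At $y=x\varepsilon/\log(1/\varepsilon)$ it equals $(x-1+o(1))\varepsilon$. Taking $x\uparrow1$ for the upper bound and $x\downarrow1$ for the lower bound, we obtain $\log K^2\sim\log(1/\varepsilon)/\varepsilon$. ∎

## B Auxiliary results

The first lemma is a truncated form of the usual median-of-means bound. A closely related analysis appears in Dang et al. (2023).

**Lemma B.1.** Let $L\ge1$, $n\ge B$ and $H\in(0,\infty]$. Suppose that $\tau=n\mathbb P(|Y|>H)\le4L$, and put $v=\mathbb E[Y^2;|Y|\le H]$. With probability at least $1-\delta^4$,
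$$|\widehat\mu-\mu|\le\sigma\sqrt{\tau/n}+23\sqrt{vL/n}.$$

*Proof.* Let $Y'=Y\mathbf 1\{|Y|\le H\}$. By the Cauchy–Schwarz inequality, $|\mathbb EY'|\le\sigma\sqrt{\tau/n}$. The block size $s$ is at least $n/(66L)$.

A block contains an observation with $|Y|>H$ with probability at most $\tau/B\le1/8$. By Chebyshev's inequality, its average of $Y'$ differs from $\mathbb EY'$ by more than $\sqrt{8v/s}\le23\sqrt{vL/n}$ with probability at most $1/8$. By Hoeffding's inequality, at least half of the blocks have one of these defects with probability at most $e^{-B/8}\le\delta^4$. ∎

We use Chernoff's bound in the following form. If $N$ is binomial with mean $u$, then $e^{-D(k\|u)}$ bounds $\mathbb P(N\le k)$ for $k\le u$, and bounds $\mathbb P(N\ge k)$ for $k\ge u$.

**Lemma B.2.** Assume (4), and let $k\le\lambda/2$. Then $F_k\le e^{-D(k\|\lambda)}\le e^{-\lambda/8}$. If also $n\ge\lambda^2$, then $F_k\simeq\eta\lambda^k/k!$, with absolute constants.

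*Proof.* The first claim is Chernoff's bound. For $1\le j\le k$ we have $b_j/b_{j-1}\ge\lambda/j\ge2$, so $b_k\le F_k\le2b_k$. Write
$$b_k=\frac{\lambda^k}{k!}\,(1-p)^{n-k}\prod_{j<k}\Big(1-\frac jn\Big).$$
When $n\ge\lambda^2$, the product lies in $[7/8,1]$, and $(1-p)^{n-k}$ lies in $[e^{-1}\eta,\ e^{1/2}\eta]$. ∎
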